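\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\rm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\hspace*{1.5em}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Von Neumann and Frank-Wolfe Algorithms with a Linear Rate Set by the Dimension of a Face}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pe\~na, Rodr\'iguez and Soheili proved that the von Neumann algorithm with away steps converges linearly whenever the origin lies in a given polytope. Their rate is governed by a relative width, which can be arbitrarily small. Cutting-plane methods avoid the width but pay for the ambient dimension.

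\medskip

We give an explicit, parameter-free variant whose linear rate involves neither quantity. Its iterates satisfy $\|y_k\|^2\le (64/k)\exp(-k/(24d))$, where $d$ is the dimension of the smallest face containing the origin. The rest of the polytope enters only through an initial delay. This delay is at most logarithmic in the reciprocal of the external angle at the face, and at most quadratic in the reciprocal of the relative width. Both the rate and the delay are optimal up to absolute constants among deterministic methods based on linear minimization. We also give a Frank-Wolfe version for smooth convex objectives, and prove the conjecture that the relative and restricted widths coincide.
\end{abstract}

\section{Introduction}

Let $A=[a_1\ \cdots\ a_n]\in\R^{m\times n}$ have columns of unit Euclidean length, and consider the system
\begin{equation}\label{problem}
Ax=0,\qquad x\in\Delta_{n-1}:=\{x\in\R^n_+:\|x\|_1=1\}.
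\end{equation}
The von Neumann algorithm and its relatives approach \eqref{problem} through one primitive, which we call a {\em column search}: given $u\in\R^m$, find a column that minimizes $\ip{a_i}{u}$. Each iteration performs one search and produces $x_k\in\Delta_{n-1}$ supported on the columns found so far. We study how fast $y_k:=Ax_k$ can be driven to zero. We write $\|\cdot\|$ for the Euclidean norm and $S(x):=\{i:x_i>0\}$.

Let $\rho(A):=\max_{\|v\|=1}\min_i\ip{a_i}{v}$. Epelman and Freund~\cite{EF} showed that the original algorithm reduces $\|y_k\|^2$ by the factor $1-\rho(A)^2$ per iteration when the origin is interior to $\conv(A)$. Pe\~na, Rodr\'iguez and Soheili~\cite[Theorem 1]{PRS} covered the boundary case by adding away steps. Their iterates satisfy $\|y_k\|^2\le 8/k$ and, whenever $0\in\conv(A)$,
\begin{equation}\label{old}
\|y_k\|^2\le\left(1-\frac{w(A)^2}{16}\right)^{k/2}\|y_0\|^2,
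\end{equation}
where $w(A)$ is the {\em relative width}
\[
w(A):=\inf_{x\ge0,\,Ax\ne0}\ \max_{\ell\in S(x),\,1\le j\le n}\frac{\ip{Ax}{a_\ell-a_j}}{\|Ax\|}.
\]
Thus \eqref{old} charges about $w(A)^{-2}$ iterations for every digit of accuracy. This price is unbounded even in the plane.

We remove the width from the linear rate without introducing $m$ or $n$. To state the result, let $B$ be the union of the supports of the nonnegative solutions of $Ax=0$, and let $N$ be its complement. Put
\[
L:=\operatorname{span}(A_B),\qquad d:=\dim L .
\]
The columns of $A_B$ generate $L$ as a cone. If $0\in\conv(A)$, then $\conv(A_B)$ is the smallest face containing the origin, and $d$ is its dimension. The cone $\{v:A\T v\ge0\}$ lies in $L^\perp$, and by the Goldman-Tucker theorem~\cite{GT} it contains a vector with $A_N\T v>0$. We measure this cone by its inradius and by its solid angle:
\begin{equation}\label{gamma}
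\gamma(A):=\max_{v\in L^\perp,\,\|v\|=1}\ \min_{i\in N}\frac{\ip{a_i}{v}}{\dist(a_i,L)},\qquad
\omega(A):=\Pr(A\T g\ge0).
\end{equation}
Here $g$ is a standard Gaussian vector in $L^\perp$, so $\omega(A)$ is the external angle at the face. Both numbers are positive. If $N=\emptyset$, then $\gamma(A):=\infty$ and $\omega(A)=1$. Define the {\em delay}
\[
\kappa(A):=\min\left\{\frac1{2\gamma(A)^2},\ \log\frac1{\omega(A)}\right\}.
\]
These definitions make sense for columns of any length.

We describe a variant of the von Neumann algorithm with {\em balanced steps}. If $0\in\conv(A)$, it satisfies
\begin{equation}\label{new}
\|y_k\|^2\le\frac{64}{k}\exp\left(-\frac{k}{24d}\right)\qquad\text{for all }k\ge\max\{1,36\,\kappa(A)\}.
\end{equation}
Hence $\|y_k\|\le\epsilon$ as soon as
\begin{equation}\label{count}
k\ge\max\left\{36\,\kappa(A),\ 64\,d,\ 48\,d\log\frac1{\epsilon\sqrt d}\right\}.
\end{equation}
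Each digit now costs $O(d)$ iterations, whatever the shape of the face. Conditioning is paid for only once, and we show that $\kappa(A)\le 1/(2w(A)^2)$. The algorithm does not need to know $d$ or $\kappa(A)$. For small $\epsilon$, no deterministic method based on column searches improves on \eqref{count} by more than a constant factor in the worst case.

The gain has a computational price. Besides its column search, iteration $k$ uses $O(km+k^3\log k)$ arithmetic operations and square roots, which we count in exact arithmetic. We make no new claim about the away-step algorithm itself.

Two lines of earlier work are closest to ours. The first analyzes away-step, pairwise and fully corrective Frank-Wolfe methods through the pyramidal width and related measures~\cite{BS,LJ,PR,WPP}. For \eqref{problem}, the localized measure of~\cite{PR} is the restricted width of~\cite{PRS}, so it gives a rate of the same order as \eqref{old}. Garber~\cite{G20,G25} obtained bounds in terms of the dimension of a face under complementarity conditions. Those bounds multiply the dimension by a geometric constant. Moreover, the conditions single out no proper face for $\frac12\|y\|^2$ when $0\in\conv(A)$, because the optimal gradient vanishes. The method of~\cite{G26} needs no complementarity, but it uses an inequality description of the polytope, and its rate depends on the smallest positive slack of a vertex.

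The second line consists of rescaling and cutting-plane methods~\cite{Bet,DVZ,LSW,TKE,Vai}. The best of these give approximate solutions of \eqref{problem} with $O(m\log(m/\epsilon))$ searches; see~\cite{DVZ2} for the extraction of certificates and~\cite{Log,All} for recent developments. The method of~\cite{Gla} adapts to the subspace spanned by the oracle's answers. Here that subspace can be all of $\R^m$ even when $d=1$. Example~\ref{ex1} has $d=2$ and $\kappa(A)\le2$, while $m$ and $1/w(A)$ are arbitrarily large. Methods that use arbitrary products with $A$ and $A\T$ work in a stronger model, where the worst-case complexity is $\epsilon^{-2/3}$ up to logarithms~\cite{KOS,KS}. Our lower bounds do not apply to them.

Several of our ingredients are borrowed. The metric in our algorithm comes from regularized $\ell_1$ Lewis weights~\cite{Lew}, which we compute by the iteration of Cohen and Peng~\cite{CP}. Lee and Sidford~\cite{LS} used Lewis weights in interior-point methods. Our potential is dual to a Gaussian analogue of the inscribed ellipsoid problem of~\cite{TKE}, of the kind used in confidence-weighted learning~\cite{CDP}. The main proof follows the pattern of Novikoff's perceptron argument~\cite{Nov}, with a log-determinant as in~\cite{CCG}. What we add is an explicit step that raises this potential by an absolute constant, and the bounds on the potential that separate the face from the rest of the polytope.

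Section~\ref{sec.vn} presents the algorithm and proves \eqref{new}. Section~\ref{sec.fw} treats the minimization of a smooth convex function over $\conv(A)$. Section~\ref{sec.prop} compares $d$ and $\kappa(A)$ with the widths of~\cite{PRS} and proves the lower bounds.

\section{Von Neumann Algorithm with Balanced Steps}\label{sec.vn}

In this section we only require $0<\|a_i\|\le1$ for all $i$. For $P\succ0$ write $\|a\|_P:=\sqrt{\ip{a}{Pa}}$, and for $q\in\R^n_+$ put
\[
P(q):=\Big(I+\sum_i q_ia_ia_i\T\Big)^{-1}.
\]
The algorithm keeps unnormalized weights $z_k$ and a metric $P(q_k)$. Each step adds weight to a column $a_j$. At the same time it moves away from the active columns that form an acute angle with $a_j$ in this metric, and toward those that form an obtuse angle. These changes nearly cancel in $Az_k$.

\bigskip\noindent{\bf Von Neumann Algorithm with Balanced Steps}
\begin{enumerate}
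\item put $z_0:=0$ and $q_0:=0$ in $\R^n$.
\item for $k=0,1,2,\dots$\\
\ind $P:=P(q_k)$;\ \ $u_k:=PAz_k$;\ \ $j:=\argmin_i\ip{a_i}{u_k}$;\\
\ind if $\ip{a_j}{u_k}>0$ then HALT: $A\T u_k>0$, so $0\notin\conv(A)$\\
\ind $z_{k+1}:=z_k+\dfrac{1}{6\|a_j\|_P}\Big(e_j-\sum_i(q_k)_i\ip{a_i}{Pa_j}e_i\Big)$;\\
\ind $x_{k+1}:=z_{k+1}/\|z_{k+1}\|_1$;\ \ $y_{k+1}:=Ax_{k+1}$;\\
\ind $q:=q_k+e_j/(6\|a_j\|_P^2)$;\\
\ind repeat $\lceil\log_2(50(k+1))\rceil$ times:\ \ $q:=\big((z_{k+1})_i/\|a_i\|_{P(q)}\big)_{i=1}^n$;\\
\ind $q_{k+1}:=q$\\
end for
\end{enumerate}

The purpose of the inner loop is to keep $z_k$ close to the vector $\tilde z_k$ with entries $(q_k)_i\|a_i\|_{P(q_k)}$.

\begin{proposition}\label{inv}
For $k\ge1$, the vectors $z_k$ and $q_k$ are nonnegative and have the same nonempty support, of size at most $k$. Moreover, $|z_k-\tilde z_k|\le\tilde z_k/(50k)$ componentwise.
\end{proposition}

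\begin{proof}
We use induction, starting from $z_0=\tilde z_0=0$. Consider iteration $k$, put $\ell_i:=\|a_i\|_P$, and let $q$ be the vector that enters the inner loop. Since $|\ip{a_i}{Pa_j}|\le\ell_i\ell_j$,
\[
|(z_{k+1})_i-q_i\ell_i|\le\left(\tfrac1{50}+\tfrac16\right)(\tilde z_k)_i\le\tfrac15q_i\ell_i .
\]
So $z_{k+1}\ge0$, with support $S:=S(z_k)\cup\{j\}$. From $a_ja_j\T\preceq\ell_j^2P^{-1}$ we get $\frac67P\preceq P(q)\preceq P$.

Let $\Theta$ be the map applied in the inner loop. For vectors with support $S$, let $\varrho(q,q'):=\max_{i\in S}|\log(q_i/q_i')|$. The two estimates above place $(\Theta q)_i/q_i$ in $[\frac45,\frac65\sqrt{7/6}]$, so initially $\varrho(\Theta q,q)\le\frac12$. If $\varrho(q,q')=t$, then $e^{-t}P(q)\preceq P(q')\preceq e^tP(q)$, and hence $\varrho(\Theta q,\Theta q')\le t/2$. The loop therefore ends with $\varrho(\Theta q,q)\le1/(100(k+1))$. At that point $(\Theta q)_i/q_i=(z_{k+1})_i/(\tilde z_{k+1})_i$, and the claim follows from $|e^t-1|\le2|t|$ for $|t|\le1$.
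\end{proof}

For $S=S(q)$ we have $P(q)=I-A_S(\operatorname{Diag}(q_S)^{-1}+A_S\T A_S)^{-1}A_S\T$. If the Gram matrix $A_S\T A_S$ is stored, each pass of the inner loop takes $O(k^3)$ operations. This gives the cost stated in the introduction.

For $\tau\ge0$ and a standard Gaussian vector $g$ in $\R^m$, define
\[
H(\tau):=-\log\Pr\big(\ip{a_i}{g}\ge-\tau\text{ for all }i\big).
\]
The following is our main result.

\begin{theorem}\label{main}
Let $y_k$, $k\ge1$, be any iterate generated by the von Neumann Algorithm with Balanced Steps.
\begin{description}
\item[(a)] If $0\in\conv(A)$ and $k\ge36\,\kappa(A)$, then
\[
\|y_k\|^2\le\frac{64}{k}\exp\left(-\frac{k}{24d}\right).
\]
\item[(b)] In all cases,
\[
\|y_k\|^2\le\min\left\{\frac4k,\ \frac{16}{k}\exp\left(-\frac{k}{12m}\right)\right\}.
\]
If $0\notin\conv(A)$, the algorithm halts with $A\T u_k>0$ for some $k\le\min\{4/\rho(A)^2,\ 15\log(1/\omega(A))\}$.
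\item[(c)] For every $\tau>0$, if $k\ge24H(\tau)$ then $\|y_k\|\le6\tau/\sqrt k$.
\end{description}
\end{theorem}

The proof rests on a potential function and three lemmas. We state the first two in a generality that also covers Section~\ref{sec.fw}. Let $c_1,\dots,c_n\in\R^p$ be nonzero, and let $J\in\R^{p\times p}$ be an orthogonal projection. For Theorem~\ref{main} we take $c_i=a_i$ and $J=I$. For $z\in\R^n_+$ define
\begin{equation}\label{V}
\begin{aligned}
G(z,P)&:=\sum_iz_i\|c_i\|_P+\tfrac12\big(\tr(JP)-p-\log\det P\big),\\
V(z)&:=\inf_{P\succ0}G(z,P).
\end{aligned}
\end{equation}
The function $V$ is concave and nondecreasing in each variable. Call $P\succ0$ {\em balanced} for $z$ if
\[
P^{-1}=J+\sum_i\frac{z_i}{\|c_i\|_P}\,c_ic_i\T .
\]
Given such a matrix, we write
\[
\ell_i:=\|c_i\|_P,\qquad b_i:=P^{1/2}c_i/\ell_i,\qquad W:=P^{1/2}JP^{1/2},
\]
and $\Gamma(h):=\sum_ih_i\ell_ib_ib_i\T$ for $h\in\R^n$. The $b_i$ are unit vectors, and the balance condition becomes
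\begin{equation}\label{iso}
W+\sum_iz_i\ell_i\,b_ib_i\T=I .
\end{equation}
All terms in \eqref{iso} are positive semidefinite. Hence $z_i\ell_i\le1$ for all $i$, and $JP^{1/2}$ has operator norm at most one.

\begin{lemma}\label{sandwich}
Assume $z\ge0$ and $J+\sum_iz_ic_ic_i\T\succ0$. Then some $P$ is balanced for $z$. For any such $P$ we have $V(z)=G(z,P)$, and every $z'\ge0$ satisfies
\begin{align*}
V(z')&\le V(z)+\tr\Gamma(z'-z),\\
V(z')&\ge V(z)+\log\det\big(I+\Gamma(z'-z)\big)\qquad\text{if }I+\Gamma(z'-z)\succ0.
\end{align*}
\end{lemma}

\begin{proof}
There is $\nu>0$ with $\sum_iz_i|\ip{c_i}{e}|+\frac12\ip{e}{Je}\ge\nu$ for all unit vectors $e$. If the largest eigenvalue of $P$ is $\lambda\ge1$, then $G(z,P)\ge\nu\sqrt\lambda-\frac p2(1+\log\lambda)$. So $P$ is bounded on each sublevel set of $G(z,\cdot)$. Also $\det P$ is bounded away from zero there. Thus a minimizer exists, and its stationarity equation is the balance condition.

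Now let $P$ be balanced for $z$. Taking traces in \eqref{iso} gives
\[
G(z,P)=\tfrac12(p-\tr W-\log\det P).
\]
Any $P'\succ0$ can be written as $P^{1/2}Z^2P^{1/2}$ with $Z\succ0$. Then
\[
\|c_i\|_{P'}=\ell_i\|Zb_i\|\ge\ell_i\ip{b_i}{Zb_i},\qquad
\tr(JP')=\tr(WZ^2)\ge2\tr(WZ)-\tr W .
\]
Put $Y:=I+\Gamma(z'-z)=W+\Gamma(z')$ and suppose $Y\succ0$. Since $\tr(YZ)-\log\det Z\ge p+\log\det Y$,
\begin{align*}
G(z',P')&\ge\tr(YZ)-\log\det Z-\tfrac12(\tr W+p+\log\det P)\\
&\ge G(z,P)+\log\det Y .
\end{align*}
The case $z'=z$ shows that $V(z)=G(z,P)$, and the general case gives the lower bound. The upper bound is $V(z')\le G(z',P)$.
\end{proof}

\begin{lemma}\label{step}
Assume $P$ is balanced for $\tilde z\ge0$. Fix an index $j$ and put
\[
h:=\frac{e_j}{\ell_j}-\sum_i\tilde z_i\ip{b_i}{b_j}e_i .
\]
\begin{description}
\item[(a)] $\sum_ih_ic_i=JPc_j/\ell_j$, and this vector has norm at most one.
\item[(b)] If $z\ge0$, $z+h/6\ge0$ and $\sum_i|z_i-\tilde z_i|\ell_i\le\eta<5/6$, then
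\[
V(z+h/6)\ge V(z)+\frac16\sum_ih_i\ell_i-\frac{(1/3+\eta)^2}{2(5/6-\eta)} .
\]
\end{description}
\end{lemma}

\begin{proof}
(a) By the balance condition, $\sum_i\tilde z_i\ip{b_i}{b_j}c_i=(P^{-1}-J)Pc_j/\ell_j$. Subtracting this from $c_j/\ell_j$ leaves $JPc_j/\ell_j=JP^{1/2}b_j$.

(b) Put $\lambda_i:=\tilde z_i\ell_i$, $t_i:=\ip{b_i}{b_j}$ and $U:=\sum_i\lambda_it_ib_ib_i\T$, so that $\Gamma(h)=b_jb_j\T-U$. By \eqref{iso}, $\sum_i\lambda_i\ip{b}{b_i}^2\le1$ for every unit vector $b$. Hence $U\preceq I$. Using $t_it_l\le(t_i^2+t_l^2)/2$, we also get
\[
\|U\|_F^2=\sum_{i,l}\lambda_i\lambda_lt_it_l\ip{b_i}{b_l}^2
\le\sum_i\lambda_it_i^2\sum_l\lambda_l\ip{b_i}{b_l}^2\le1 .
\]
Moreover $\|\Gamma(z-\tilde z)\|_F\le\eta$. So $Y:=\Gamma(z-\tilde z)+\Gamma(h)/6$ has Frobenius norm at most $1/3+\eta$ and eigenvalues at least $-\theta$, where $\theta:=1/6+\eta$. For $t\ge-\theta$ we have $\log(1+t)\ge t-t^2/(2(1-\theta))$. Lemma~\ref{sandwich} now yields
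\[
V(z+h/6)\ge V(\tilde z)+\tr Y-\frac{(1/3+\eta)^2}{2(5/6-\eta)} .
\]
It also yields $V(z)\le V(\tilde z)+\tr\Gamma(z-\tilde z)$. Subtracting gives the claim.
\end{proof}

The third lemma bounds $V$ from above. It uses three classical facts:
\begin{itemize}
\item marginals of log-concave densities are log-concave~\cite{Pre};
\item a nonnegative random variable with a log-concave density has standard deviation at most its mean~\cite{KPB};
\item among densities with a given covariance, the Gaussian has the largest entropy.
\end{itemize}

\begin{lemma}\label{upper}
Let $c_i=a_i$ and $J=I$. The following hold for all $z\ge0$.
\begin{description}
\item[(a)] $V(z)\le\frac12\|Az\|^2+\tau\|z\|_1+H(\tau)$ for all $\tau\ge0$.
\item[(b)] If $0\in\conv(A)$, then $V(z)\le d\log(1+2\|z\|_1/d)+\frac12\|Az\|^2+\kappa(A)$.
\item[(c)] $V(z)\le\|z\|_1$ and $V(z)\le m\log(1+2\|z\|_1/m)$.
\end{description}
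\end{lemma}

\begin{proof}
(a) Assume $H(\tau)<\infty$. Let $X$ be the Gaussian vector conditioned on the event that defines $H(\tau)$. Let $v$ be its mean and $\Sigma\succ0$ its covariance. The density of $X$ is log-concave and $\ip{a_i}{X}+\tau\ge0$. The entropy of $X$ equals $\frac12(\tr\Sigma+\|v\|^2+m\log2\pi)-H(\tau)$, and it is at most $\frac12(\log\det\Sigma+m\log2\pi e)$. Therefore
\begin{equation}\label{pair}
\begin{gathered}
\|a_i\|_\Sigma\le\ip{a_i}{v}+\tau\qquad\text{for all }i,\\
\tfrac12\big(\tr(\Sigma-I)-\log\det\Sigma+\|v\|^2\big)\le H(\tau).
\end{gathered}
\end{equation}
Thus $V(z)\le G(z,\Sigma)\le\ip{Az}{v}-\frac12\|v\|^2+\tau\|z\|_1+H(\tau)$. The first two terms add up to at most $\frac12\|Az\|^2$.

(b) Here $d\ge1$, since the columns are nonzero. Let $a_i^\perp$ be the projection of $a_i$ onto $L^\perp$. We claim that there are $v\in L^\perp$ and a positive definite operator $\Sigma$ on $L^\perp$ with
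\[
\|a_i^\perp\|_\Sigma\le\ip{a_i}{v}\ \text{ for all }i,\qquad
\tfrac12\big(\tr(\Sigma-I)-\log\det\Sigma+\|v\|^2\big)\le\kappa(A).
\]
If $N=\emptyset$, take $\Sigma=I$ and $v=0$. Otherwise there are two candidates. Taking $\Sigma=I$ and dividing the maximizer in \eqref{gamma} by $\gamma(A)$ gives the bound $1/(2\gamma(A)^2)$. Applying \eqref{pair} in $L^\perp$ to the vectors $a_i^\perp$, $i\in N$, with $\tau=0$ gives the bound $\log(1/\omega(A))$. For $i\in B$ both sides of the first inequality vanish. This proves the claim.

Let $t:=d/(d+\|z\|_1)$, and let $P$ act as $t^2I$ on $L$ and as $\Sigma$ on $L^\perp$. Then $\|a_i\|_P\le t+\ip{a_i}{v}$, so
\[
V(z)\le t\|z\|_1+\tfrac d2(t^2-1)-d\log t+\tfrac12\|Az\|^2+\kappa(A).
\]
Since $t\|z\|_1=d(1-t)$, the first three terms equal $d\big(\frac12(1-t)^2-\log t\big)$. As $\frac12(1-t)^2\le\log(2-t)$ on $[0,1]$, they are at most
\[
d\log\frac{2-t}{t}=d\log\left(1+\frac{2\|z\|_1}d\right).
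\]

(c) For the first bound take $P=I$. For the second take $P=t^2I$ with $t=m/(m+\|z\|_1)$ and repeat the last computation.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{main}:}
We first show that every iterate satisfies
\begin{equation}\label{two}
\|Az_k\|^2\le\frac k{36},\qquad V(z_k)\ge\frac k{12}.
\end{equation}
Both hold for $k=0$, because $I$ is balanced for $0$. Consider an iteration that does not halt. The matrix $P=P(q_k)$ is balanced for $\tilde z_k$, and $z_{k+1}=z_k+h/6$ with $h$ as in Lemma~\ref{step}. Part (a) of that lemma gives $\|Ah\|\le1$ and $\ip{Az_k}{Ah}=\ip{a_j}{u_k}/\ell_j\le0$. Hence $\|Az_{k+1}\|^2\le\|Az_k\|^2+1/36$.

Since $(\tilde z_k)_i\ell_i\le1$, Proposition~\ref{inv} gives $\sum_i|(z_k-\tilde z_k)_i|\,\ell_i\le1/50$. Consequently
\[
\sum_ih_i\ell_i=1-\frac{\ip{A\tilde z_k}{Pa_j}}{\ell_j}\ge1-\frac{\ip{a_j}{u_k}}{\ell_j}-\frac1{50}\ge\frac{49}{50}.
\]
For $\eta=1/50$, the last term in Lemma~\ref{step}(b) is $2809/36600<1/13$. So
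\[
V(z_{k+1})-V(z_k)\ge\frac{49}{300}-\frac1{13}>\frac1{12},
\]
and \eqref{two} follows. In particular $\|y_k\|\le\sqrt k/(6\|z_k\|_1)$, and it remains to bound $\|z_k\|_1$ from below.

\begin{description}
\item[(a)] By \eqref{two} and Lemma~\ref{upper}(b),
\[
d\log\left(1+\frac{2\|z_k\|_1}{d}\right)\ge\frac k{12}-\frac k{72}-\frac k{36}=\frac k{24}.
\]
Since $e^{2t}-1\ge2te^t$ for $t\ge0$, we get $\|z_k\|_1\ge\frac k{48}\exp(k/(48d))$.
\item[(b)] In the same way, Lemma~\ref{upper}(c) gives $\|z_k\|_1\ge k/12$ and $\|z_k\|_1\ge\frac k{24}\exp(k/(24m))$. Suppose $0\notin\conv(A)$. Then $\|y_k\|\ge\rho(A)>0$, so every iterate has $k\le4/\rho(A)^2$. Also $H(0)=\log(1/\omega(A))$, and Lemma~\ref{upper}(a) gives $5k/72\le H(0)$.
\item[(c)] Lemma~\ref{upper}(a) gives $\tau\|z_k\|_1\ge\frac k{12}-\frac k{72}-\frac k{24}=\frac k{36}$.\qed
\end{description}

\begin{remark}\rm
The proof uses only $\ip{a_j}{u_k}\le0$. The search may therefore return any column with this property when one exists.
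\end{remark}

\section{Frank-Wolfe Algorithm with Balanced Corrections}\label{sec.fw}

In this section the columns of $A$ are arbitrary, and $D>0$ is an upper bound on the diameter of $\conv(A)$. We consider
\begin{equation}\label{minf}
f^*:=\min_{y\in\conv(A)}f(y),
\end{equation}
where $f$ is convex and differentiable and, for some $\beta>0$,
\begin{equation}\label{smooth}
f(y')\le f(y)+\ip{\nabla f(y)}{y'-y}+\tfrac\beta2\|y'-y\|^2\qquad\text{for }y,y'\in\conv(A).
\end{equation}
We use the potential \eqref{V} with $c_i:=(a_i/D,1)\in\R^{m+1}$ and $J:=\operatorname{Diag}(1,\dots,1,0)$. Lemma~\ref{sandwich} applies to every nonzero $z\ge0$. It shows that $V$ is differentiable at $z$ relative to $\R^n_+$, with partial derivatives $\ell_i$. Put $s(z):=\sum_iz_i\ell_i$.

The next algorithm is fully corrective. Between two column searches it solves a concave maximization problem over the columns already found. We assume that this is done exactly, and we count only the searches.

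\bigskip\noindent{\bf Frank-Wolfe Algorithm with Balanced Corrections}
\begin{enumerate}
\item put $j_0:=\argmin_i\ip{a_i}{\nabla f(a_1)}$;\ \ $T:=\{j_0\}$;\ \ $M:=1$.
\item for $k=0,1,2,\dots$\\
\ind $x_k:=\argmax\big\{V(Mx)-\frac{M^2}{\beta D^2}f(Ax):\ x\in\Delta_{n-1},\ S(x)\subseteq T\big\}$;\\
\ind $y_k:=Ax_k$;\ \ $j:=\argmin_i\ip{a_i}{\nabla f(y_k)}$;\\
\ind $\gap_k:=\ip{\nabla f(y_k)}{y_k-a_j}$;\\
\ind if $M^2\gap_k>\beta D^2s(Mx_k)$ then $T:=T\cup\{j\}$\ \ (insertion)\\
\ind else $M:=2M$\ \ (doubling)\\
end for
\end{enumerate}

By convexity, $f(y_k)-f^*\le\gap_k$. Write $\log_2^+t:=\max\{0,\log_2t\}$.

\begin{theorem}\label{fw}
Let $y^*$ be a minimizer of \eqref{minf} and let $\epsilon\in(0,1]$. Let $K$ be the first index with $\gap_K\le\epsilon\beta D^2$, and put
\[
\Lambda(\sigma):=50\,\sigma\left(7+\log_2^+\frac1{\sigma\epsilon}\right).
\]
Then $K\le400/\epsilon$, and the following bounds also hold.
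\begin{description}
\item[(a)] Assume $f(y)-f^*\ge\frac\mu2\|y-y^*\|^2$ on $\conv(A)$ for some $\mu>0$. Let $d$ and $\gamma$ be the quantities associated with $[a_1-y^*\ \cdots\ a_n-y^*]$. Then
\[
K\le\Lambda\left(d+1+\frac{\beta}{\mu\gamma^2}\right).
\]
\item[(b)] For any $\delta>0$, let $r$ be the dimension of the affine hull of the columns with $\ip{\nabla f(y^*)}{a_i-y^*}<\delta$. Then
\[
K\le\frac{400\,\beta D^2}{\delta}+\Lambda(r+1).
\]
\end{description}
\end{theorem}

Part (b) needs no lower bound on the curvature of $f$. For small $\delta$, the number $r$ is the dimension of the face exposed by $\nabla f(y^*)$, and each additional digit costs $O(r+1)$ searches. We prove the theorem with the help of two lemmas.

\begin{lemma}\label{sbound}
If $F\subseteq\R^m$ is an affine subspace and $z\ge0$ is nonzero, then
\[
s(z)\le\dim F+1+\frac1D\sum_iz_i\dist(a_i,F).
\]
In particular, $s(z)\le1+\|z\|_1$.
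\end{lemma}

\begin{proof}
Let $P$ be balanced for $z$. Let $\Pi$ be the orthogonal projection onto the span of $\{P^{1/2}(a/D,1):a\in F\}$, which has dimension $\dim F+1$. Since $1\le\|\Pi b_i\|^2+\|b_i-\Pi b_i\|$, identity \eqref{iso} gives
\[
s(z)\le\tr\Pi+\sum_iz_i\ell_i\|b_i-\Pi b_i\| .
\]
For $a\in F$ we have $\ell_i\|b_i-\Pi b_i\|\le\|((a_i-a)/D,0)\|_P\le\|a_i-a\|/D$, because $P^{1/2}J$ has norm at most one. For the last claim take $F=\{a_1\}$.
\end{proof}

\begin{lemma}\label{insert}
Each insertion increases the optimal value of the subproblem by at least $1/12$.
\end{lemma}

\begin{proof}
Write the objective in terms of $z=Mx$. At $z=Mx_k$ its partial derivatives are
\[
\pi_i:=\ell_i-\frac M{\beta D^2}\ip{\nabla f(y_k)}{a_i}.
\]
By optimality they have a common value $\bar\pi$ on $S(z)$. Averaging with the weights $x_k$ gives $\bar\pi=s(z)/M-\frac M{\beta D^2}\ip{\nabla f(y_k)}{y_k}$. At an insertion, therefore,
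\[
\pi_j-\bar\pi=\ell_j+\frac{M\gap_k}{\beta D^2}-\frac{s(z)}M\ge\ell_j .
\]
Take $h$ from Lemma~\ref{step} with $\tilde z=z$. Part (a) of that lemma gives $\sum_ih_i=0$ and $\|Ah\|\le D$. Also $z+h/6\ge0$, so $(z+h/6)/M$ is feasible after the insertion. Furthermore,
\[
\sum_ih_i\pi_i=\sum_ih_i(\pi_i-\bar\pi)=\frac{\pi_j-\bar\pi}{\ell_j}\ge1 .
\]
By \eqref{smooth} and Lemma~\ref{step}(b) with $\eta=0$, the objective increases by at least $\frac16-\frac1{15}-\frac1{72}>\frac1{12}$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{fw}:}
Put $E(x):=(f(Ax)-f^*)/(\beta D^2)$ and $\Psi_t(x):=V(2^tx)-4^tE(x)$. Phase $t$ consists of the iterations with $M=2^t$. Each phase is finite by Lemma~\ref{insert}. Let $n_t$ be its number of insertions, $k_t$ the index of its last iteration, and $x^t:=x_{k_t}$. The doubling test gives
\begin{equation}\label{end}
4^tE(x^t)\le\frac{4^t\gap_{k_t}}{\beta D^2}\le s(2^tx^t).
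\end{equation}

In case (a), let $F$ be the affine hull of the smallest face containing $y^*$, and put $\sigma:=d+1+\beta/(\mu\gamma^2)$ and $\chi:=0$. In case (b), let $F$ be the affine hull in the statement, and put $\sigma:=r+1$ and $\chi:=\beta D^2/\delta$. Define $\sigma_t:=2^t$ if $2^t<2\chi$, and $\sigma_t:=\min\{2^t,\sigma\}$ otherwise. We claim that
\begin{equation}\label{sig}
s(2^ux^t)\le2\sigma_u\qquad\text{for }0\le u\le t.
\end{equation}
Lemma~\ref{sbound} always gives $s(2^ux^t)\le2\cdot2^u$. Put $\xi:=2^t\sum_ix_i^t\dist(a_i,F)/D$. By the same lemma, it suffices to show that $\dim F+1+\xi\le2\sigma$ when $2^t\ge2\chi$. From \eqref{end} we know that $4^tE(x^t)\le\dim F+1+\xi$.

In case (a), if $N=\emptyset$ then $\xi=0$. Otherwise the maximizer in \eqref{gamma} shows that $\|Ax-y^*\|\ge\gamma\sum_ix_i\dist(a_i,F)$ on $\Delta_{n-1}$. Hence $\xi^2\le\frac{2\beta}{\mu\gamma^2}(d+1+\xi)$. The arithmetic-geometric mean inequality gives $\xi\le\frac\beta{\mu\gamma^2}+\frac12(d+1+\xi)$, which is the required bound.

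In case (b), convexity gives
\[
f(Ax)-f^*\ge\sum_ix_i\ip{\nabla f(y^*)}{a_i-y^*}\ge\frac\delta D\sum_ix_i\dist(a_i,F).
\]
Hence $2\xi\le2^t\xi/\chi\le r+1+\xi$, so $\xi\le r+1$. This proves \eqref{sig}.

Next we count insertions. With $x^{-1}:=e_{j_0}$, Lemma~\ref{insert} gives $n_t/12\le\Psi_t(x^t)-\Psi_t(x^{t-1})$. Summing over $t\le R$,
\[
\frac1{12}\sum_{t\le R}n_t\le\Psi_R(x^R)-\Psi_0(e_{j_0})+\sum_{t<R}\big(\Psi_t(x^t)-\Psi_{t+1}(x^t)\big).
\]
Since $V$ is nondecreasing, term $t$ of the last sum is at most $3\cdot4^tE(x^t)\le6\sigma_t$. Lemma~\ref{sandwich} gives $V(2z)\le V(z)+s(z)$, so \eqref{sig} implies $\Psi_R(x^R)\le V(x^R)+2\sum_{t<R}\sigma_t$. Applied at $e_{j_0}$, that lemma also gives $V(x^R)\le V(e_{j_0})+1$, because $\ell_i-\ell_{j_0}\le\|c_i-c_{j_0}\|_P\le1$. Finally, $E(e_{j_0})\le1/2$ by \eqref{smooth}, convexity and the choice of $j_0$. As $\sigma_t\ge1$, we conclude that
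\begin{equation}\label{kR}
k_R=R+\sum_{t\le R}n_t\le18+97\sum_{t<R}\sigma_t .
\end{equation}

Let $R$ be the least index with $2\sigma_R\le4^R\epsilon$. Then $K\le k_R$ by \eqref{end} and \eqref{sig}. Every $t<R$ satisfies $4^t\epsilon<2\sigma_t\le2^{t+1}$. Thus $\sum_{t<R}\sigma_t\le2^R-1\le4/\epsilon-1$, and $K\le400/\epsilon$.

For the other bounds, split the sum in \eqref{kR} into three parts. The terms with $2^t<2\chi$ contribute at most $4\chi$. Those with $2^t\le\sigma$ contribute at most $2\sigma-1$. Each remaining term equals $\sigma$ and has $\sigma<2^t<\sqrt{2\sigma/\epsilon}$, so there are at most $\frac32+\frac12\log_2^+\frac1{\sigma\epsilon}$ of them. Therefore $K\le400\chi+\Lambda(\sigma)$.\qed

\begin{remark}\rm
Let $f$ be quadratic with Hessian $Q\succ0$, and put $\bar A:=Q^{1/2}[a_1-y^*\ \cdots\ a_n-y^*]$. After the substitution $y\mapsto Q^{1/2}y$ we have $\beta=\mu=1$. Theorem~\ref{fw}(a) then charges $O(d+1+\gamma(\bar A)^{-2})$ searches per digit. The charge in~\cite[Theorem 2]{PRS} is of order $D^2/\phi(\bar A)^2$, where $D$ is the diameter of $\conv(\bar A)$ and $\phi$ is defined below. Ours can be arbitrarily smaller, and by Proposition~\ref{compare} it is never larger by more than a factor $O(\log n)$.
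\end{remark}

\section{Some properties of the face dimension and the delay}\label{sec.prop}

We first relate our parameters to the widths of~\cite{PRS}. The {\em restricted width} $\phi(A)$ is the infimum, over $x\ge0$ with $Ax\ne0$, of
\[
\sup\left\{\lambda>0:\ Au-Av=\frac{\lambda Ax}{\|Ax\|}\text{ for some }u,v\in\Delta_{n-1},\ S(u)\subseteq S(x)\right\}.
\]
It is shown in~\cite[Corollary 1]{PRS} that $w(A)\ge\phi(A)>0$ when $A\ne0$ and $0\in\conv(A)$. Equality is~\cite[Conjecture 1]{PRS}. Part (a) below settles it, by the variational argument that is standard for error bounds~\cite{AC}.

\begin{proposition}\label{compare}
Assume $A\ne0$ and $0\in\conv(A)$, and put $\|A\|:=\max_i\|a_i\|$.
\begin{description}
\item[(a)] $w(A)=\phi(A)$.
\item[(b)] $d\le8\|A\|^2\log n/w(A)^2$.
\item[(c)] If $N\ne\emptyset$, then $\gamma(A)\ge w(A)/\|A\|$ and $\omega(A)\ge(\gamma(A)/2)^{m-d}$.
\end{description}
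\end{proposition}

\begin{proof}
(a) Fix $x\in\Delta_{n-1}$ with $Ax\ne0$, and let $0<\lambda<w(A)$. Let $\bar x$ minimize $\|Az\|+\frac\lambda2\|z-x\|_1$ over $z\in\Delta_{n-1}$. Suppose $A\bar x\ne0$. By the definition of $w(A)$, moving a small mass $t$ from a suitable $\ell\in S(\bar x)$ to a suitable $j$ lowers the first term by at least $w(A)t-o(t)$. It raises the second by at most $\lambda t$, which contradicts minimality.

So $A\bar x=0$. Put $t:=\frac12\|x-\bar x\|_1>0$. Comparison with $z=x$ gives $\lambda t\le\|Ax\|$. Let $u$ and $v$ be the positive and negative parts of $(x-\bar x)/t$. Then $u,v\in\Delta_{n-1}$, $S(u)\subseteq S(x)$, and $Au-Av=Ax/t$ has norm at least $\lambda$. Hence $\phi(A)\ge w(A)$.

(b) Assume $d\ge1$, and let $g$ be the sum of an orthonormal basis of $L$ with independent random signs. Since $g=Ax$ for some $x\ge0$,
\[
w(A)\sqrt d\le\max_i\ip{g}{a_i}+\max_i\ip{g}{-a_i}.
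\]
By the sub-Gaussian maximal inequality, each maximum has expectation at most $\|A\|\sqrt{2\log n}$.

(c) Let $\sum_{i\in N}x_ia_i^\perp=\lambda v$, with $\|v\|=1$ and $\lambda>0$, be the point of least norm in $\conv\{a_i^\perp:i\in N\}$. Then $\ip{a_i}{v}\ge\lambda$ for $i\in N$, with equality when $x_i>0$. Hence $\gamma(A)\ge\lambda/\|A\|$. Since $A_B$ generates $L$ as a cone, we can choose $x_B\ge0$ so that $Ax=\lambda v$. This $x$ shows that $w(A)\le\lambda$.

Finally, consider the ball in $L^\perp$ of radius $\gamma(A)\le1$ around the maximizer in \eqref{gamma}. It lies in the cone $\{v:A\T v\ge0\}$ and in the ball of radius $2$ around the origin. Comparing volumes gives the bound on $\omega(A)$.
\end{proof}

For unit columns, Proposition~\ref{compare} shows that \eqref{count} is $O(w(A)^{-2}\log n\,\log(2/\epsilon))$ on every instance. The factor $\log n$ disappears if we run our algorithm and that of~\cite{PRS} in alternation. This at most doubles the number of searches of the faster one, and gives
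\[
O\big(\kappa(A)+\min\{d,\,w(A)^{-2}\}\log(2/\epsilon)\big).
\]

We next show that both the delay and the rate in \eqref{count} are needed. A {\em search method} is a deterministic procedure that learns about $A$ only through column searches and outputs a convex combination of the columns returned. Ties in a search may be broken arbitrarily. The proofs use resisting oracles in the manner of Nemirovski and Yudin~\cite{NY}. Part (a) is the familiar construction with orthogonal columns; see also~\cite{KS}.

\begin{theorem}\label{lower}
Fix a search method and $k\ge1$, and let $y$ be its output after $k$ searches.
\begin{description}
\item[(a)] There is a matrix with unit columns, $0\in\conv(A)$, $d=1$ and $\kappa(A)=k/2$, for which $\|y\|\ge1/\sqrt k$.
\item[(b)] For each $d\ge2$ there is a matrix with $0<\|a_i\|\le1$, $0\in\conv(A)$, $\dim L=d$ and $\kappa(A)=0$, for which
\[
\|y\|\ge\frac{100^{-k/(d-1)}}{17\sqrt d}.
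\]
\end{description}
\end{theorem}

\begin{proof}
(a) Work in $\R^{2k+1}$. On receiving the $i$-th query $u_i$, choose a unit vector $a_i$ orthogonal to $u_1,\dots,u_i,a_1,\dots,a_{i-1}$, and return the best of $a_1,\dots,a_i$. At the end, append columns $\pm e$, where $e$ is a unit vector orthogonal to all queries and all $a_i$. The answers are valid, since $a_i$ and all later columns are orthogonal to $u_i$. We have $\gamma(A)=1/\sqrt k$, $\omega(A)=2^{-k}$ and $y\in\conv\{a_1,\dots,a_k\}$.

(b) Write queries as $u=(u_0,\dots,u_{d-1})\in\R^d$, and identify columns with linear forms in $u$. Adding dummy queries if needed, divide the searches into $R:=\lceil k/(d-1)\rceil$ rounds of $d-1$ searches, numbered from $0$. Round $t$ will fix signs $\varsigma_l^t\in\{\pm1\}$ for $1\le l\le d-1$. Define invertible changes of coordinates by $u^0:=u$ and
\[
u_0^{t+1}:=\frac{u_0^t}{100},\qquad u_l^{t+1}:=\frac{8u_l^t+20\varsigma_l^tu_0^t}{100}.
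\]
For $t<R$, group $t$ of columns consists of the {\em box forms} $u_0^t\pm u_l^t/4$ and the {\em cut forms} $-u_0^t-\varsigma_l^tu_l^t$. Group $R$ consists of $u_0^R\pm u_l^R/4$ and $-u_0^R$. This last group generates $\R^d$ as a cone, so $L=\R^d$ and $N=\emptyset$.

Given a query $u$ in round $t$, pick the index $l$ with the largest $|u_l^t|$ among those whose sign is still free. Choose the sign so that $\varsigma_l^tu_l^t=|u_l^t|$. Return the form with the least value among those of groups $0,\dots,t$ defined so far.

To check that this answer is valid, put $\nu_t:=\max\{|u_0^t|,\ \max_{l\ge1}|u_l^t|/8\}$. The new cut form has value at most $-u_0^t$, and some box form has value $u_0^t-\max_{l\ge1}|u_l^t|/4$. So the returned value is at most $-\nu_t$. Later cut forms of this round are no smaller than the new one, by the choice of $l$. For any signs, the forms of group $t'$ have absolute value at most $9\nu_{t'}$, and $\nu_{t'+1}\le0.105\,\nu_{t'}$. Thus all forms of later groups have absolute value at most $\nu_t$, as required. The same estimates show that every column has norm at most $\sqrt2$.

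Now define $\bar u$ by $\bar u^R=(100^{-R},0,\dots,0)$. Then $\bar u_0^t=100^{-t}$, and the ratios $\theta_l^t:=\bar u_l^t/\bar u_0^t$ satisfy $\theta_l^t=\theta_l^{t+1}/8-\frac52\varsigma_l^t$. Backward induction gives $-\varsigma_l^t\theta_l^t\in[2,3]$ for $t<R$. Hence $\|\bar u\|\le3\sqrt d$, and every returned form has value at least $100^{-(R-1)}/4$ at $\bar u$. After dividing all columns by $\sqrt2$, we obtain $\|y\|\ge100^{-(R-1)}/(12\sqrt{2d})$, which implies the claim.
\end{proof}

Fix $d\ge2$ and $\kappa\ge1$, and consider the feasible instances with columns of norm at most one, $\dim L\le d$ and $\kappa(A)\le\kappa$. For $\epsilon<\min\{1/\sqrt{2\kappa},\,1/(34\sqrt d)\}$, Theorems~\ref{main} and~\ref{lower} show that the optimal worst-case number of searches on this class is
\[
\Theta\left(\kappa+d\log\frac1{\epsilon\sqrt d}\right).
\]

Two examples show the roles of the two terms in $\kappa(A)$. In both, $\eta\in(0,1)$, $m\ge6$, and the first four columns of $A$ are $\pm\sqrt{1-\eta^2}\,e_1\pm\eta e_2$.

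\begin{example}\label{ex1}\rm
Let the other columns be any unit vectors with second entry zero and third entry at least $1/2$, chosen so that $A$ has rank $m$. Then $d=2$, $\gamma(A)\ge1/2$ and $\kappa(A)\le2$. Averaging the two columns with second entry $\eta$ shows that $w(A)\le2\eta$. The guarantee \eqref{old} is therefore of order at least $\eta^{-2}\log(1/\epsilon)$, and the cutting-plane guarantees are of order at least $m\log(1/\epsilon)$. Theorem~\ref{main} gives $\|y_k\|^2\le e^{-k/48}$ for all $k\ge72$, whatever $\eta$, $m$ and $n$ are.
\end{example}

\begin{example}\rm
Let the other columns be $\eta e_3\pm\sqrt{1-\eta^2}\,e_4$ and $(e_5\pm e_i)/\sqrt2$ for $6\le i\le m$. Again $d=2$ and $A$ has rank $m$, but now $\gamma(A)\le\eta$. By independence and symmetry,
\[
\omega(A)=\frac{\arcsin\eta}{\pi}\cdot\frac1{2(m-4)}.
\]
Hence $\kappa(A)\le\log(2\pi m/\eta)$, and $O(\log(m/(\eta\epsilon)))$ iterations suffice.
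\end{example}

\end{document}
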